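# Phase Transitions in the Limits of Indirect Stochastic Gradient Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradient of an $m\times n$ layer on a batch of $L$ samples has rank at most $L$. Indirect quantization exploits this by sending $L(m+n)$ quantized values instead of $mn$. We ask how much any quantizer can gain from this structure. Our setting is worst-case variance, with fixed-length messages, shared randomness and unlimited computation. We let $m,n,L$ grow proportionally and then take the relative variance $\omega$ to be large, which is the regime of high compression.

We find the optimal gain over direct quantization exactly as $\omega\to\infty$. It exceeds one if and only if the limit of $L(m+n)/(mn)$ is less than one. For square layers, this is the first of infinitely many phase transitions: if $L/n\to\gamma\in(0,1)$, the largest fraction of bits that can be saved is $\Theta(\omega^{-2j})$, where $j=\lfloor\gamma/(1-\gamma)\rfloor$. The exponent jumps at $\gamma=\frac12,\frac23,\frac34,\dots$

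## 1 Introduction

Communication of stochastic gradients (SG) limits the speed of distributed training. Abdi and Fekri (2020) proposed indirect SG quantization (ISGQ), which quantizes the two factors of the gradient produced by backpropagation. They motivate it by counting: the factors have $L(m+n)$ entries and the gradient has $mn$. The count does not say what the best quantizer can achieve. Three lines of work bear on that question.

1. *Limits of direct quantization.* The best trade-off between bits and error for unstructured vectors is known to leading order (Safaryan, Shulgin, and Richtárik 2022; Albasyoni et al. 2020). These bounds do not apply to quantizers that exploit the batch size.
2. *Quantization of matrix products.* The closest work is that of Ordentlich and Polyanskiy (2024), who find the distortion-rate function when two Gaussian factors are encoded separately. Scalar quantizers and changes of basis for the factors have been studied since (Ang, Kim, and Pilanci 2026; Sao et al. 2026). A worker holds both factors, however, and need not encode them separately.
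3. *Low-rank structure.* Covering numbers of low-rank matrices and Schatten balls have been estimated up to constant factors in the exponent (Candès and Plan 2011; Hinrichs, Prochno, and Vybíral 2017). Such estimates cannot decide whether low rank helps when $L$ is proportional to the width. Unbiased low-rank compressors such as ATOMO (Wang et al. 2018) budget the rank instead of the bits.

**Contribution.** We allow arbitrary encoders and decoders, and study the worst case over gradients of rank at most $L$. For proportionally large dimensions and high compression, we prove the following.

- The best gain over direct quantization is an explicit number $\Gamma$, and $\Gamma>1$ exactly when $L(m+n)<mn$ (Theorem 2). Thus the count of Abdi and Fekri locates a true phase transition, even though separate quantization of the factors can be far from optimal.
- For square layers beyond that threshold, the fraction of bits saved decays as a power of the variance. We determine the exponent for every limiting ratio $L/n\in(0,1)$ (Theorem 3).

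Below the threshold, the lower bound behind the first result also extends to interactive protocols among several workers (Theorem 4).

Our proofs, given in the supplement, analyze spherical integrals. Guionnet and Huang (2021) give a variational formula for their limit when the spectra have finite logarithmic energy. Our spectra have an atom at zero, so we use zonal polynomials and the expansion of Collins, Guionnet, and Maurel-Segala (2009).

## 2 Problem Statement and Motivation

Let $1\le L\le m\le n$. The SG is $G=\frac1L\Delta X^{\mathsf T}$, where $\Delta\in\mathbb R^{m\times L}$ and $X\in\mathbb R^{n\times L}$ hold the backward and forward signals. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We assume that the scalar $\|G\|$ is sent separately, like the scale factors of ISGQ. The possible inputs are then

$$\mathcal G=\{G:\ \operatorname{rank}G\le L,\ \|G\|=1\}.$$

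**Definition (Quantizer).** The worker and the server share a random seed. The worker sees $G$ and sends $B$ bits, possibly using private randomness. The server computes $\widetilde G$ from the bits and the seed. The quantizer has *variance* $\omega$ if $\mathbb E\widetilde G=G$ and $\mathbb E\|\widetilde G-G\|^2\le\omega$ for all $G\in\mathcal G$. Let $B(\omega)$ be the least possible $B$.

Throughout, put

$$y=\frac1{1+\omega},\qquad R(y)=-\tfrac12\ln(1-y).$$

A *direct* quantizer ignores the batch size and meets the same guarantee on all unit matrices. To leading order its optimal cost is $B_{\rm dir}(\omega)=mnR(y)/\ln2$, by the usual spherical cap estimate and Lemma 1 below.

Matrices of rank $L$ have $L(m+n-L)$ degrees of freedom. One might therefore expect a constant-factor saving whenever $L/m$ stays below one. At high compression, this turns out to be false.

Call a distribution *bi-invariant* if it is unchanged by left and right multiplication by orthogonal matrices. The following lemma reduces both directions of the problem to correlations with a codebook.

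**Lemma 1.**

*(a) A $B$-bit quantizer of variance $\omega$ yields a random set $\mathcal C$ of at most $2^B$ unit matrices with $\mathbb E\max_{Y\in\mathcal C}\langle G,Y\rangle_+^2\ge y$ for all $G\in\mathcal G$.*

*(b) Let $\mathcal C$ be a random set of at most $2^B$ unit matrices with a bi-invariant law. If $\mathbb E\max_{Y\in\mathcal C}\langle H,Y\rangle>\rho>0$ for all $H\in\mathcal G$, then there is a $B$-bit quantizer of variance $\rho^{-2}-1$.*

*Remark 1.* Part (a), and hence the lower bounds of §3, also hold for biased quantizers with mean squared error at most $1-y$ on $\mathcal G$. They therefore apply to both the deterministic and the dithered forms of ISGQ.

## 3 Limits of SG Quantization via Factorization

### The Optimal Gain

Define

$$r(x)=\frac{1+x/L}{(1+x/m)(1+x/n)},\qquad h(x)=m\ln\Big(1+\frac xm\Big)+n\ln\Big(1+\frac xn\Big)-L\ln\Big(1+\frac xL\Big),$$

and

$$\Gamma=\sup_{x>0}\frac{x\,r(x)}{h(x)},\qquad \eta=\Big(1+\frac2m\Big)\Big(1+\frac2n\Big).\tag{1}$$

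The number $\Gamma$ depends only on the ratios of $m$, $n$ and $L$.

**Theorem 2.**

- P1. *$\Gamma>1$ if $L(m+n)<mn$, and $\Gamma=1$ otherwise.*
- P2. *If $L(m+n)\le mn$, then for every $\omega>0$,*
$$B(\omega)\ln2\ge\frac{mn}{2\eta\Gamma(1+\omega)}-1.$$
- P3. *Fix $\omega>0$ and let $n\to\infty$, with $m/n$ and $L/n$ tending to positive limits. On either side of the threshold,*
$$(1-o(1))\frac{mn}{2\Gamma(1+\omega)}\le B(\omega)\ln2\le(1+o(1))\frac{mn}{2\Gamma\omega}.$$

Since $R(y)\sim1/(2\omega)$, the gain $B_{\rm dir}/B$ tends to $\Gamma$ when first $n\to\infty$ and then $\omega\to\infty$.

The optimal decoder in P3 has the same form as that of ISGQ: it sums outer products of quantized vectors. These vectors do not approximate the original signals. Each pair is selected from a random codebook using the whole gradient.

### Higher Thresholds

Beyond the threshold, the leading term of the saving vanishes. The next theorem determines the order of what remains.

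**Theorem 3.** *Let $m=n\to\infty$ and $L/n\to\gamma\in(0,1)$. Let $j\ge0$ be the integer with*
$$\frac j{j+1}\le\gamma<\frac{j+1}{j+2}.$$
*There are $c,C,y_0>0$, depending only on $\gamma$, such that for every fixed $\omega$ with $y\le y_0$,*
$$R(y)-Cy^{2j+1}\le\liminf_{n}\frac{B(\omega)\ln2}{n^2}\le\limsup_{n}\frac{B(\omega)\ln2}{n^2}\le R(y)-cy^{2j+1}.$$

**Rate-Distortion Analysis.** Dividing by $R(y)\sim y/2$ shows that the fraction of bits saved is $\Theta(\omega^{-2j})$. It is constant for $\gamma<\frac12$, of order $\omega^{-2}$ on $[\frac12,\frac23)$, of order $\omega^{-4}$ on $[\frac23,\frac34)$, and so on.

The thresholds come from a moment problem. A matrix of rank $jn/(j+1)$ can share the first $2j$ moments of its squared singular values with a Gaussian matrix. The $p$-th moment first affects the rate at order $y^p$. The main difficulty is that a quantizer may use codewords with large singular values, to which this expansion does not apply. We show that, for the right choice of spectrum, such codewords do not help.

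**Computational Complexity.** Our upper bounds use exponentially large codebooks. They establish the limits and are not proposed as practical algorithms.

## 4 Application to Distributed Training

Suppose $P$ workers hold $G_1,\dots,G_P\in\mathcal G$ and the server needs their average $\bar G$. The workers share a seed and write bits on a public board. The next writer is determined by the seed and the board. The server computes $\widetilde G$ from the seed and the final board. This model includes correlated quantizers and multi-round schemes.

**Theorem 4.** *Let $L(m+n)\le mn$. Suppose a protocol writes at most $T$ bits and satisfies $\mathbb E\widetilde G=\bar G$ and $\mathbb E\|\widetilde G-\bar G\|^2\le w$ for all inputs. Then*
$$T\ln2\ge\frac{mn}{2\eta\Gamma(w+1/P)}.$$

In the regime of P3 with $Pw$ fixed, running our quantizer independently at each worker with $\omega=Pw$ gives $T\ln2\le(1+o(1))mn/(2\Gamma w)$. Interaction can therefore reduce the worst-case cost by a factor of at most $1+1/(Pw)+o(1)$.

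## 5 Numerical Comparison

Table 1 evaluates (1) for square layers. It also lists the best gain, about $0.2036\,n/L$, for separate equal-rate encoders of i.i.d. Gaussian factors. That value is the low-rate slope in Theorems 1 and 2 of Ordentlich and Polyanskiy (2024).

Table 1: Gain over optimal direct quantization at high compression.

| $L/n$ | 1/32 | 1/8 | 1/5 | 1/4 | 3/8 | 1/2 |
|---|---|---|---|---|---|---|
| Separate encoders | 6.5 | 1.63 | 1.02 | 0.81 | 0.54 | 0.41 |
| Optimum $\Gamma$ | 7.0 | 2.06 | 1.46 | 1.27 | 1.05 | 1 |

For small batches, ideal quantization of the factors is close to optimal. At $L=n/5$, the optimum uses about 30% fewer bits than either direct or separate quantization.

## 6 Conclusion

For proportionally large layers at high compression, we determined the worst-case gain available from the rank of a mini-batch gradient. It vanishes exactly where the factors become as large as the gradient. For square layers, the remaining saving passes through infinitely many further thresholds. We have not determined the exact trade-off at moderate variance or the higher thresholds for rectangular layers. Additional structure, such as sparse activations, lies outside our model.

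## Supplement: Proofs

### A. Proof of Lemma 1

(a) Let $\mathcal C$ consist of the nonzero outputs available under the seed, normalized. Put $M=\max_{Y\in\mathcal C}\langle G,Y\rangle_+$. Then
$$1=\mathbb E\langle\widetilde G,G\rangle\le\mathbb E\big[\|\widetilde G\|M\big]\le\sqrt{(1+\omega)\,\mathbb EM^2}.$$
For Remark 1, use $\|\widetilde G-G\|^2\ge1-M^2$ instead.

(b) Let $\mathcal K$ be the set of means $\mathbb EY$ over all randomized selections $Y\in\mathcal C$. It is convex, with support function $N(H)=\mathbb E\max_{Y\in\mathcal C}\langle H,Y\rangle$. If $\Pi$ is an orthogonal projection, then $\Pi H$ is the average of $H$ and $(2\Pi-I)H$. Convexity and bi-invariance give $N(\Pi H)\le N(H)$. In particular, $N(H)>0$ for all $H\ne0$.

Suppose $G\in\mathcal G$ and $\rho G\notin\mathcal K$. By separation, some $H\ne0$ has $N(H)\le\rho\langle H,G\rangle$. Let $\Pi$ project onto the column space of $G$. Then $\langle\Pi H,G\rangle=\langle H,G\rangle>0$, so $\Pi H\ne0$. Since $\Pi H$ has rank at most $L$,
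$$\rho\|\Pi H\|<N(\Pi H)\le\rho\langle\Pi H,G\rangle\le\rho\|\Pi H\|,$$
a contradiction. The worker can thus select $Y$ with mean $\rho G$. The output $Y/\rho$ is unbiased and has norm $1/\rho$. ∎

### B. Proof of Theorem 2

**P1.** Differentiation gives $h'=1+xr'/r>0$ and $(xr)'=rh'$. So $xr(x)/h(x)$ is a weighted average of $r$ over $[0,x]$, and it tends to $1$ as $x\to0$. For $x>-L$, the sign of $r(x)-1$ is the sign of $x(x_0-x)$, where $x_0=mn/L-m-n$. This proves P1. It also confines the supremum in (1) to $x\le\max(x_0,n)$, so $\Gamma$ is continuous in the ratios of $m,n,L$.

Integration by parts and $1+\ln u\le u$ give, for $x\ge0$,
$$\int_0^x\ln\frac{r(u)}\Gamma\,du=x\Big(1+\ln\frac{r(x)}\Gamma\Big)-h(x)\le\frac{xr(x)}\Gamma-h(x)\le0.\tag{2}$$

**Lemma 5.** *Let $L(m+n)\le mn$. Let $U\in\mathbb R^{m\times L}$ and $V\in\mathbb R^{n\times L}$ be independent uniform orthonormal frames, and let $G=UV^{\mathsf T}/\sqrt L$. For every $Y$,*
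$$\mathbb Ee^{\langle Y,G\rangle}\le\exp\big(\eta\Gamma\|Y\|^2/(2mn)\big).$$

*Proof.* We use standard facts on the zonal polynomials $C_\lambda$, indexed by partitions (Muirhead 1982, §7.2 and Theorem 7.4.1). For $S\succeq0$ they are nonnegative, and $\sum_{|\lambda|=k}C_\lambda(S)=(\operatorname{tr}S)^k$. Put $(a)_\lambda=\prod_i\prod_{l=1}^{\lambda_i}(a+l-1-\frac{i-1}2)$. With $\lambda$ ranging over partitions with at most $L$ parts,
$$\mathbb E_Ue^{\langle A,U\rangle}=\sum_\lambda\frac{C_\lambda(A^{\mathsf T}A/4)}{|\lambda|!\,(m/2)_\lambda},\qquad \mathbb E_VC_\lambda(V^{\mathsf T}SV)=\frac{(L/2)_\lambda}{(n/2)_\lambda}C_\lambda(S).$$
Taking $A=YV/\sqrt L$ gives
$$\mathbb Ee^{\langle Y,G\rangle}=\sum_\lambda\frac{C_\lambda\big(Y^{\mathsf T}Y/(2mn)\big)}{|\lambda|!}\prod_i\prod_{l=1}^{\lambda_i}r(2l-i-1).$$
It suffices to bound the double product by $(\eta\Gamma)^{|\lambda|}$.

Let $\bar r(u)=r(\max(u,0))$. Since $x_0\ge0$, we have $r\le\bar r$ on $(-L,\infty)$. The formula for $r$ gives $\bar r(u)\le\eta\bar r(u')$ for $u\le u'\le u+2$. Hence, for each $i$,
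$$\sum_{l=1}^{\lambda_i}\ln\frac{r(2l-i-1)}{\eta\Gamma}\le\frac12\int_{1-i}^{1-i+2\lambda_i}\ln\frac{\bar r(u)}\Gamma\,du\le0.$$
The last step uses $\Gamma\ge1$ on the negative part of the interval and (2) on the positive part. ∎

**P2.** Let $G$ be as in Lemma 5 and let $s^2=\eta\Gamma/(mn)$. For any $2^B$ unit matrices, the Chernoff and union bounds give $\Pr(\max_Y\langle G,Y\rangle_+^2>u)\le\min(1,2^Be^{-u/(2s^2)})$. Integrating over $u$ and using Lemma 1(a), we get $y\le2s^2(B\ln2+1)$.

**P3, lower bound.** Only the case $L>L_0:=mn/(m+n)$ remains. Apply P2 with rank $\lfloor L_0\rfloor$. At rank $L_0$ we have $r\le1$ on $[0,\infty)$. At rank $\lfloor L_0\rfloor$ we therefore have $\Gamma\le\sup r\le L_0/\lfloor L_0\rfloor\to1$.

**P3, upper bound.** Fix a small $\varepsilon>0$. Take $x$ to be a fixed multiple of $n$ with $xr(x)/h(x)\ge\Gamma-\varepsilon$ for large $n$. Write $h=h(x)$ and
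$$z=1+\frac xL,\qquad\alpha=\frac m{m+x},\qquad\beta=\frac n{n+x},\qquad t^2=\alpha\beta xz=xr(x).$$
Both $h$ and $t^2$ are $\Theta(n)$. Let $H\in\mathcal G$ be diagonal, with singular values $s_1\ge\dots\ge s_L$. For $(\xi,\zeta)\in\mathbb R^m\times\mathbb R^n$ consider the event
$$\mathcal A=\big\{\xi^{\mathsf T}H\zeta\ge(1-\varepsilon)\,t\,\|\xi\|\|\zeta\|/\sqrt{mn}\big\}.$$
We construct a law $Q$ with $Q(\mathcal A)\to1$, uniformly in $H$, whose relative entropy with respect to the standard Gaussian is at most $h/2$.

Suppose first that $s_1\le n^{-1/4}$. Put $z_i=\sqrt{z+xzs_i^2}$. Under $Q$, the pairs $(\xi_i,\zeta_i)$, $i\le L$, are independent centered Gaussians with covariance
$$\begin{pmatrix}\alpha z_i&ts_i\\ts_i&\beta z_i\end{pmatrix}.$$
Each has determinant $\alpha\beta z$. The remaining coordinates of $\xi$ and $\zeta$ are independent centered Gaussians with variances $\alpha$ and $\beta$, respectively.

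By concavity, $\sum z_i\le L\sqrt{z+xz/L}=Lz$. So $\mathbb E\|\xi\|^2\le m$ and $\mathbb E\|\zeta\|^2\le n$, and the relative entropy is at most $-\frac12\ln(\alpha^m\beta^nz^L)=h/2$. The squared norms have variance $O(n)$, because $\sum z_i^2=O(n)$. The variable $\xi^{\mathsf T}H\zeta$ has mean $t$ and variance $\alpha\beta z+2t^2\sum s_i^4=o(t^2)$. Chebyshev's inequality gives $Q(\mathcal A)\to1$.

If $s_1>n^{-1/4}$, let $Q$ be the standard Gaussian with $\xi_1$ and $\zeta_1$ shifted by $\sqrt{h/2}$. The relative entropy is $h/2$. With probability tending to one, $\xi^{\mathsf T}H\zeta\ge s_1h/4$, which is much larger than $t$, and $\|\xi\|\|\zeta\|=O(n)$. Again $Q(\mathcal A)\to1$.

By data processing, the standard Gaussian probability of $\mathcal A$ is at least
$$\exp\big(-(h/2+\ln2)/Q(\mathcal A)\big)=e^{-(1+o(1))h/2}.$$
Let $\mathcal C$ contain $\lceil e^{(1+\varepsilon)h/2}\rceil$ independent matrices $\xi\zeta^{\mathsf T}/(\|\xi\|\|\zeta\|)$, with $\xi,\zeta$ standard Gaussian, and their negatives. For large $n$, Lemma 1(b) applies with $\rho=(1-2\varepsilon)t/\sqrt{mn}$.

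Averaging $\lceil1/(\rho^2\omega)\rceil$ independent copies of this quantizer gives variance $\omega$. The total cost satisfies $B\ln2\le(1+O(\varepsilon))\,mnh/(2t^2\omega)$. Let $\varepsilon\to0$. ∎

### C. Spherical Integrals

For $j=0$, Theorem 3 follows from P1 and P3. In §§C–E we assume $m=n$ and $j\ge1$, and put $D=2j+1$. Gradients are rescaled to have norm $\sqrt n$. Constants may depend on $\gamma$.

The *spectrum* of a matrix with singular values $s_i$ is the measure $\frac1{2n}\sum_i(\delta_{s_i}+\delta_{-s_i})$. All measures below are symmetric, compactly supported probability measures. Write $a_p=\int x^{2p}d\mu$ and $b_p=\int x^{2p}d\nu$, and give these moments weight $p$.

Let $\kappa_p(\mu)$ be the free cumulant of order $2p$. It equals $a_p$ plus a polynomial of weight $p$ in $a_1,\dots,a_{p-1}$. The semicircle law $\sigma$ on $[-2,2]$ has $\kappa_1=1$ and $\kappa_p=0$ for $p\ge2$.

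From now on, $U,V$ are independent Haar matrices in $O(n)$, and
$$Z(G,Y)=\mathbb E\exp\big(n\langle Y,UGV^{\mathsf T}\rangle\big).$$

We use Theorem 0.1 of Collins, Guionnet, and Maurel-Segala (2009), together with its extension to the orthogonal group in the same paper. For this integral it states the following. *There is $\varepsilon_0>0$ with this property. Suppose $\|G_n\|_{\rm op}\le M$ and $\|Y_n\|_{\rm op}\le M'$, with $MM'\le\varepsilon_0$, and suppose the spectra tend to $\mu$ and $\nu$. Then*
$$n^{-2}\ln Z(G_n,Y_n)\to F(\mu,\nu)=\sum_{d\ge1}P_d(\mu,\nu).\tag{3}$$
*Here $2P_d$ is the limit of the coefficient of $\theta^{2d}$ in the unitary analogue $n^{-2}\ln\mathbb E\exp(2n\theta\operatorname{Re}\operatorname{tr}Y_n^*UG_nV^*)$, and is a polynomial in the moments.*

By scaling and symmetry, $P_d$ has weight $d$ in each argument and $P_d(\mu,\nu)=P_d(\nu,\mu)$. Moreover,
$$P_d(\mu,\nu)=\frac{\kappa_d(\mu)}{2d}\,b_d+\text{terms with at least two factors from }b_1,\dots,b_{d-1}.\tag{4}$$
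To see this, expand the unitary coefficient in joint cumulants of the entries of $UG_nV^*$ and their conjugates. The expansion has prefactor $n^{2d-2}/d!^2$. The single trace $\operatorname{tr}(Y_n^*Y_n)^d\sim nb_d$ is multiplied by $d!(d-1)!$ copies of the alternating cyclic cumulant. That cumulant is $(\kappa_d(\mu)+o(1))n^{1-2d}$ (Collins et al. 2007, Theorem 2.6 and §4; Nica and Speicher 2006, Lecture 15).

**Lemma 6.**

*(i) For each $M$ there is $C$ such that $|P_d(\mu,\nu)|\le C^db_d$ for all $d$, all $\nu$, and all $\mu$ on $[-M,M]$.*

*(ii) If $\nu$ is supported on $[-\varepsilon_0/3,\varepsilon_0/3]$, then $F(\sigma,\nu)\le\Phi(b_1)$, where $\Phi(b)=\max_{0\le\rho<1}\{\rho\sqrt b-R(\rho^2)\}$.*

*Proof.* (i) By scaling, take $M=1$. Pairs of measures on $[-1,1]$ form a compact metric space. By (3), the closed sets $\{|P_d|\le K^d\text{ for all }d\}$, $K\in\mathbb N$, cover it. By Baire's theorem, one of them has an interior point $p_0$. For some $\delta>0$, that set contains $(1-s)p_0+sp$ for every pair $p$ and all $s\in[0,\delta]$. Along this segment $P_d$ is a polynomial in $s$ of degree at most $2d$. Chebyshev's bound on polynomial growth gives $|P_d(p)|\le K^d(4/\delta)^{2d}=:C_1^d$.

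Next write $P_d(\mu,\nu)=\int k\,d\nu^{\otimes d}$. Here $k(x_1,\dots,x_d)$ is a symmetric polynomial, even in each variable and homogeneous of degree $2d$. Let $\nu_S$ be the symmetrized empirical measure of $(x_i)_{i\in S}$. Polarization gives
$$k(x)=\frac1{d!}\sum_{\emptyset\ne S\subseteq[d]}(-1)^{d-|S|}|S|^dP_d(\mu,\nu_S).$$
So $|k|\le(2eC_1)^d$ on $[-1,1]^d$. By homogeneity, $|k(x)|\le(2eC_1)^d\sum_ix_i^{2d}$ everywhere. Integrating proves (i).

(ii) Take $Y_n$ with limiting spectrum $\nu$ and operator norm at most $\varepsilon_0/3$. Let $G$ be uniform on the sphere $\|G\|^2=n$. Its correlation $\rho$ with $Y_n$ has density proportional to $(1-\rho^2)^{(n^2-3)/2}$. Hence $n^{-2}\ln\mathbb E_GZ(G,Y_n)\to\Phi(b_1)$.

In probability, $\|G\|_{\rm op}\to2$ and the spectrum of $G$ tends to $\sigma$. By Markov's inequality, there are deterministic $G_n$ with these two properties and $Z(G_n,Y_n)\le2\mathbb E_GZ(G,Y_n)$. Apply (3). ∎

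Note that $\Phi$ is smooth near $0$, with $\Phi'(0)=\frac12$.

### D. Lower Bound in Theorem 3

Let $\mu$ be the spectral measure, at an end vertex, of the adjacency matrix of the path on $D$ vertices. This is the $D$-point Gauss quadrature of $\sigma$. It has mass $\frac1{j+1}\sin^2\frac{\pi i}{2j+2}$ at $2\cos\frac{\pi i}{2j+2}$, for $1\le i\le D$. In particular, $\mu(\{0\})=1/(j+1)\ge1-\gamma$.

The moments of $\mu$ count closed walks on the path, and those of $\sigma$ count closed walks on the half-line. Therefore
$$a_p(\mu)=a_p(\sigma)\quad(p<D),\qquad a_D(\mu)=a_D(\sigma)-1.\tag{5}$$

Choose diagonal matrices $G=G_n$ with $\|G\|^2=n$ and rank at most $\min(L,jn/(j+1))$. We require that their spectra tend to $\mu$ and their operator norms tend to the largest atom of $\mu$.

**Lemma 7.** *There are $C,b_*>0$ such that, for $0<b\le b_*$,*
$$\limsup_n\ \sup_{\|Y\|^2=bn}n^{-2}\ln Z(G,Y)\le\phi(b):=\Phi(b)+Cb^D.$$

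*Proof.*

**Step 1: small singular values.** Let $\nu$ be supported on $[-t,t]$, with $t$ small. By (5), the symmetric form of (4), and Lemma 6(i),
$$F(\mu,\nu)-F(\sigma,\nu)\le-\frac{\kappa_D(\nu)}{2D}+O(t^2)\,b_D.$$
Hölder's inequality gives $b_p\le b_1^{(D-p)/(D-1)}b_D^{(p-1)/(D-1)}$ for $1\le p\le D$. So a product of $l\ge2$ moments of total weight $D$ is at most $(b_1^D)^qb_D^{1-q}$, with $q=(l-1)/(D-1)>0$. Young's inequality then gives $\kappa_D(\nu)\ge b_D/2-O(b_1^D)$.

Fix $t$ small enough that the net coefficient of $b_D$ is negative. By Lemma 6(ii), $F(\mu,\nu)\le\phi(b_1)$ for a suitable $C$. By (3) and compactness of the set of spectra,
$$n^{-2}\ln Z(G,Y)\le\phi(\|Y\|^2/n)+o(1)\quad\text{uniformly for }\|Y\|_{\rm op}\le t.\tag{6}$$

**Step 2: one large singular value.** Let $Z_1(s)=\mathbb E\exp(ns\,u^{\mathsf T}Gv)$, for independent uniform unit vectors $u,v$. We use the Gaussian comparison for rank-one integrals (Guionnet and Maïda 2005; Benaych-Georges 2011). For $s>0$, $z$ above the largest atom of $\mu$, and $n$ large,
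$$\int_{\mathbb R^{2n}} e^{ns(\xi^{\mathsf T}G\zeta-z\|\xi\|^2/2-z\|\zeta\|^2/2)}d\xi\,d\zeta=\Big(\frac{2\pi}{ns}\Big)^n\det(z^2I-G^{\mathsf T}G)^{-1/2}.$$
Restrict the integral to $1\le\|\xi\|,\|\zeta\|\le1+1/n$, a set of volume $(2\pi e/n)^ne^{o(n)}$. Since $Z_1$ is increasing,
$$n^{-1}\ln Z_1(s)\le sz-1-\ln s-\int\ln(z-x)\,d\mu(x)+o(1).$$

Let $g_N$ be the Stieltjes transform associated with the path on $N$ vertices. Then $g_D=1/(z-g_{D-1})$. Above the largest atom of $\mu$, the function $g_D$ decreases from $\infty$ to $0$, and counting walks gives $g_{D-1}<g_D$.

Choose $z=z(s)$ with $g_D(z)=s$, and call the resulting bound $J(s)$. Then $J(0+)=0$ and
$$J'(s)=z-1/s=g_{D-1}(z)<s.$$
So $J(s)<s^2/2$ for all $s>0$. For large $n$, the functions $n^{-1}\ln Z_1$ are $2$-Lipschitz and at most $2s$. Hence there is $c>0$ such that, for large $n$,
$$\ln Z_1(s)\le(1-c)\,ns^2/2\quad\text{for all }s\ge t/2.\tag{7}$$

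**Step 3: separating the two parts.** By invariance, take $Y=\operatorname{diag}(s_1,\dots,s_\ell)\oplus Y'$, with all $s_i>t/2$ and $\|Y'\|_{\rm op}\le t/2$. Put $\beta=\sum s_i^2/n\le b$ and $\Lambda=(1-\ell/n)^{-2}$. Then $\ell\le4\beta n/t^2$. For small $b_*$ we have $\ell\le\dim\ker G$ and $\Lambda=1+O(\beta)\le2$.

For $k\le\ell$, let $X_k$ be the lower right $(n-k)\times(n-k)$ block of $UGV^{\mathsf T}$. We claim that, for every $A$,
$$\mathbb E\big[e^{n\langle A,X_k\rangle}\mid\text{first $k$ rows of }U\text{ and }V\big]\le Z(G,0_k\oplus\Lambda A).\tag{8}$$

Write $G=0_k\oplus G'$, and let $U',V'$ be independent Haar matrices in $O(n-k)$. Conditionally, $X_k$ is bi-invariant, with singular values at most those of $G'$. A convex bi-invariant function is nondecreasing in each singular value. So the left side of (8) is at most $\mathbb E\exp(n\langle A,U'G'V'^{\mathsf T}\rangle)$.

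Unconditionally, $X_k=U_{22}G'V_{22}^{\mathsf T}$, where $U_{22},V_{22}$ are the lower right blocks. In the polar decomposition $U_{22}=U'S$, the factor $U'$ is Haar and independent of $S$. By invariance $\mathbb ES=\alpha I$, and $S\succeq S^2$ gives $\alpha\ge1-k/n$. The same holds for $V_{22}$. Applying Jensen's inequality to the two positive factors, as in Tropp (2012), we get
$$Z(G,0_k\oplus\Lambda A)\ge\mathbb E\exp\big(n\Lambda\alpha^2\langle A,U'G'V'^{\mathsf T}\rangle\big).$$
Since $\Lambda\alpha^2\ge1$, this proves (8).

Apply (8) first to $Y'$ and then to $s_\ell,\dots,s_1$ in turn. This gives
$$Z(G,Y)\le Z(G,0_\ell\oplus\Lambda Y')\prod_iZ_1(\Lambda s_i).$$
By (6) and (7),
$$n^{-2}\ln Z(G,Y)\le\phi\big(\Lambda^2(b-\beta)\big)+(1-c)\Lambda^2\beta/2+o(1).$$
Now $\Lambda^2(b-\beta)\le b-(1-O(b))\beta$, and $\phi'=\frac12+O(b)$ on $[0,b]$. So the right side is at most $\phi(b)-(c/2-O(b))\beta+o(1)$. Taking $b_*$ small finishes the proof. ∎

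To deduce the lower bound, let $0<v<y\le y_0$ and $\theta=\sqrt v/(1-v)$. Then $\Phi(\theta^2)=\theta\sqrt v-R(v)$. For a unit matrix $Y$, Chernoff's bound and Lemma 7 give
$$\Pr\big(\langle Y,UGV^{\mathsf T}/\sqrt n\rangle\ge\sqrt v\big)\le\exp\big(-n^2(R(v)-C\theta^{2D}-o(1))\big).$$
Suppose $\liminf n^{-2}B(\omega)\ln2<R(v)-C\theta^{2D}$. Along a subsequence, the union bound makes the expected maximal squared positive correlation at most $v+o(1)$. This contradicts Lemma 1(a). Let $v\uparrow y$. ∎

### E. Upper Bound in Theorem 3

For a sequence $H=H_n$ with $\|H\|^2\le n$, call a pair $(v,T)$ *attainable* if there are matrices $Y=Y_n$ with
$$\Pr\big(\|H-UYV^{\mathsf T}\|^2\le\|H\|^2-(v-o(1))n\big)\ge e^{-(T+o(1))n^2}.$$
We may replace $UYV^{\mathsf T}$ here by any bi-invariant random matrix, since its law is a mixture of orbits. When $\|H\|^2=n$, rescaling $Y$ shows that this is equivalent to reaching correlation $\sqrt v-o(1)$ with that probability. We use three rules.

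**Tilting.** Let $\|H\|^2=n$, with bounded operator norm and limiting spectrum $\mu$. Put $f(\theta)=\sum_d\theta^{2d}P_d(\mu,\nu)$. For $\theta>0$ in the interior of the range of (3), the pair
$$\big(f'(\theta)^2/b_1,\ \theta f'(\theta)-f(\theta)\big)\tag{9}$$
is attainable. Indeed, take $Y$ with limiting spectrum $\nu$ and tilt the Haar law by $\exp(n\theta\langle H,UYV^{\mathsf T}\rangle)$. Since $f$ is differentiable, $\langle H,UYV^{\mathsf T}\rangle/n\to f'(\theta)$ in probability under the tilt. Undoing the tilt gives (9).

**Addition.** Let $H=H'+H''$, with orthogonal column spaces. If $(v',T')$ and $(v'',T'')$ are attainable for the two parts, then their sum is attainable for $H$.

To see this, draw the two approximations independently and condition on both succeeding. Call the errors $E'$ and $E''$. Let $S$ be the reflection equal to $I$ on the column space of $H'$ and to $-I$ on its complement. Invariance gives $S\,\mathbb EE'=\mathbb EE'$ and $-S\,\mathbb EE''=\mathbb EE''$. So $\mathbb E\langle E',E''\rangle=0$, and the expected squared errors add. By Markov's inequality, $\|E'+E''\|^2$ is at most its mean plus $1$ with conditional probability $\Omega(1/n)$.

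**Nets.** Unit matrices of rank at most $k$ have a $\frac12$-net of size $18^{(2n+1)k}$ (Candès and Plan 2011, Lemma 3.1). For large $n$ this is at most $e^{6kn}$. So if $A$ has rank $k$, a random rotation of some scaled net point lies within $\|A\|/2$ of $A$ with probability at least $e^{-6kn}$.

**Lemma 8.** *There are $c,v_0>0$, depending only on $\gamma$, with the following property. If $\|H\|^2=n$, $\operatorname{rank}H\le L$, $\|H\|_{\rm op}\le18$ and $0\le v\le v_0$, then $(v,R(v)-cv^D)$ is attainable along a subsequence.*

*Proof.* The case $v=0$ is trivial. Pass to a subsequence with limiting spectrum $\mu$. Then $\kappa_1(\mu)=1$ and $\mu(\{0\})\ge1-\gamma$. We use a constant $\delta>0$ that is fixed in Case 1.

**Case 1: $|\kappa_p(\mu)|<\delta$ for all $2\le p\le D$.** We first apply the classical Christoffel bound on an atom. Let $q_i$ be the monic orthonormal polynomials of $\sigma$. They satisfy $q_{2i}(0)=(-1)^i$. Put $K=\sum_{i=0}^{j+1}(-1)^iq_{2i}$. Then $K(0)=\int K^2d\sigma=j+2$, and $K^2$ is monic of degree $2D+2$. Hence
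$$(1-\gamma)(j+2)^2\le\int K^2d\mu=j+2+\kappa_{D+1}(\mu)+O(\delta).$$
Since $(1-\gamma)(j+2)>1$, we obtain $\kappa_{D+1}(\mu)\ge c_0>0$ for all small $\delta$.

Put $F_1(s)=\sum_d\kappa_d(\mu)s^{2d}/(2d)$. Since $\mu$ is supported on $[-18,18]$, we have $|\kappa_d(\mu)|\le C^d$. Thus
$$F_1(s)\ge\frac{s^2}2+\frac{c_0s^{2D+2}}{2D+2}-O(s^{2D+4})-O(\delta).$$
Fix $s$ small and then $\delta$ small, so that $F_1(s)\ge(1+2c_1)s^2/2$ for some $c_1>0$, and $F_1'(s)\ge s/2$.

Let $\nu_\alpha=(1-\alpha)\delta_0+\frac\alpha2(\delta_1+\delta_{-1})$. All its moments $b_p$ equal $\alpha$. So $P_d(\mu,\nu_\alpha)$ is a polynomial in $\alpha$ of degree at most $d$, bounded by $C^d$ on $[0,1]$. By (4) and Markov's inequality for derivatives of polynomials, it equals $\alpha\kappa_d(\mu)/(2d)+O(d^4C^d\alpha^2)$.

Rule (9) at $\theta=s$ now attains
$$v=\alpha F_1'(s)^2+O(\alpha^2),\qquad T=\alpha\big(sF_1'(s)-F_1(s)\big)+O(\alpha^2).$$
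By the arithmetic-geometric mean inequality,
$$sF_1'-F_1\le\frac{s^2F_1'^2}{4F_1}\le\frac{F_1'^2}{2(1+2c_1)}.$$
So $T\le v/(2+2c_1)$ for small $\alpha$. By continuity in $\alpha$, every sufficiently small $v$ occurs, uniformly in $\mu$. Since $R(v)\ge v/2$, this case saves order $v$, which is more than required.

**Case 2: $|\kappa_p(\mu)|\ge\delta$ for some $2\le p\le D$.** Draw $Y$ uniformly from the sphere $\|Y\|^2=n$. The cap $\langle H,Y\rangle\ge n\sqrt v$ has probability $e^{-(R(v)+o(1))n^2}$.

Conditionally on the cap, $Y=\rho H+\sqrt{1-\rho^2}\,W$. Here $\rho\to\sqrt v$ in probability, and $W$ is uniform on the part of the sphere orthogonal to $H$. In probability, $\|W\|_{\rm op}\to2$ and the spectrum of $W$ tends to $\sigma$. So, for small $v$ and with conditional probability tending to one, $\|Y\|_{\rm op}\le3$ and the moments $b_1,\dots,b_D$ of $Y$ are within $O(\sqrt v)$ of those of $\sigma$.

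These two conditions depend only on the orbit of $Y$. Hence some orbit satisfying them gives the cap probability at least $e^{-(R(v)+o(1))n^2}$. Along a subsequence, its spectrum tends to some $\nu_0$ with $b_1=1$. Put $f_0(\theta)=\sum_d\theta^{2d}P_d(\mu,\nu_0)$. Chernoff's bound gives
$$f_0(\theta)\ge\theta\sqrt v-R(v)\tag{10}$$
for all $\theta\ge0$ in the range of (3).

The vector $(b_1,\dots,b_p)$ of $\sigma$ is interior to the set of moment vectors of measures on $[-3,3]$, because $\sigma$ has infinite support. So there is a fixed $\varepsilon>0$ with the following property for all small $v$. Some $\nu$ on $[-3,3]$ has the same $b_1,\dots,b_{p-1}$ as $\nu_0$, and has $b_p$ shifted by $\varepsilon\operatorname{sign}\kappa_p(\mu)$. By (4) and Lemma 6(i), its function $f$ satisfies
$$f(\theta)-f_0(\theta)\ge\frac{\varepsilon\delta}{2p}\theta^{2p}-O(\theta^{2p+2})\ge c_2\theta^{2D}$$
for small $\theta$ and a constant $c_2>0$.

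Since $f'(\theta)=\theta+O(\theta^3)$, we can choose $\theta$ with $f'(\theta)=\sqrt v$ and $\theta^2\ge v/2$. By (9) and (10), the pair $(v,R(v)-c_2\theta^{2D})$ is attainable. ∎

**Removing the bound on the operator norm.** Put $g(v)=R(v)-cv^D$. Take $y\le\min(v_0,\frac14)$ small enough that $g'\ge\frac14$ on $[0,y]$. We show that $(y,g(y))$ is attainable along a subsequence for every sequence with $\|H\|^2=n$ and rank at most $L$.

Split the singular value decomposition as $H=H'+H''$, where $H''$ carries the singular values above $9$. Pass to a subsequence on which $\|H''\|^2/n\to\beta$.

Suppose $\beta>4y/3$. Take the fewest top components whose squared norm is at least $4yn/3$. There are at most $4yn/243+1$ of them. Use the net rule on these components and the pair $(0,0)$ on the rest. This attains $(y,8y/81)$, and $8y/81\le g(y)$.

Suppose $\beta\le4y/3$. The net rule attains $(3\beta/4,\,6\beta/81)$ for $H''$. Rescale $H'$ to norm $\sqrt n$, and apply Lemma 8 with
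$$v=\frac{y-3\beta/4}{1-\beta}\in[0,\ y-\beta/2].$$
This attains $(y-3\beta/4,\,g(v))$ for $H'$. By addition, $y$ is attained for $H$ at rate $g(v)+6\beta/81\le g(y)-\beta/8+6\beta/81\le g(y)$.

**The codebook.** Fix a small $\varepsilon>0$. For all large $n$, every $H\in\mathcal G$ has a unit diagonal matrix $Y$ with
$$\Pr\big(\langle H,UYV^{\mathsf T}\rangle\ge\sqrt y-\varepsilon\big)\ge e^{-(g(y)+\varepsilon)n^2}.$$
Otherwise a sequence of counterexamples would contradict what we just proved.

Take an $\varepsilon$-net of the unit diagonal matrices, of size at most $(3/\varepsilon)^n$. Let $\mathcal C$ contain $\lceil e^{(g(y)+2\varepsilon)n^2}\rceil$ independent rotations of each net point, and their negatives. For large $n$, Lemma 1(b) applies with $\rho=\sqrt y-3\varepsilon$. Use this construction with $(\sqrt y+3\varepsilon)^2$ in place of $y$, and let $\varepsilon\to0$. We obtain $\limsup n^{-2}B(\omega)\ln2\le g(y)$. ∎

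### F. Proof of Theorem 4

Draw $G_1,\dots,G_P$ independently as in Lemma 5, and put $s^2=\eta\Gamma/(mn)$. Let $\mathcal T$ be the final board together with the seed, and let $M_p=\mathbb E[G_p\mid\mathcal T]$.

By Lemma 5 and the variational formula for relative entropy, a law with mean $M$ has relative entropy at least $\|M\|^2/(2s^2)$ with respect to the law of $G_p$. Since the inputs are independent,
$$\sum_p\mathbb E\|M_p\|^2\le2s^2\sum_pI(G_p;\mathcal T)\le2s^2I(G_1,\dots,G_P;\mathcal T)\le2s^2T\ln2.$$

By the rectangle property of protocols, the inputs remain independent given the seed and any prefix of the board. Each new bit therefore changes only its writer's conditional mean. These means are martingales starting at zero, and no two move at the same step. Hence $\mathbb E\langle M_p,M_q\rangle=0$ for $p\ne q$.

Finally, $\mathbb E\|\bar G\|^2=1/P$. Unbiasedness and the Cauchy–Schwarz inequality give
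$$1=P\,\mathbb E\langle\widetilde G,\bar G\rangle=\mathbb E\Big\langle\widetilde G,\sum_pM_p\Big\rangle\le\sqrt{(w+1/P)\cdot2s^2T\ln2}.\qquad∎$$
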